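# Computational limits to the analysis of estimated residuals under the learning with errors assumption

Claude

*Autonomous unpublished manuscript*

**Summary** Expansions of empirical processes of residuals rely on a smooth innovation density. We show that, with many regressors, there is a computational reason for this. Consider a time series regression with $n$ observations and $d$ regressors, where $d$ grows like a power of $n$ and the regressors have a normal component and polynomial size. Under the learning with errors assumption of cryptography, no polynomial time procedure can detect a rapid oscillation imposed on an innovation density with a normal component.

For independent normal regressors the consequences are sharp. Over $\alpha$-Hölder densities lying between two multiples of the normal density, no polynomial time estimator of the distribution function improves by a power of $n$ on the rate $n^{-1/2}+(d/n)^{(1+\alpha)/2}$ of split-half least squares residuals. Yet, up to logarithms, the rate $n^{-1/2}+(d/n)^{3/4}$ is attained for all distributions by exhaustive search. It is attained in polynomial time for bounded unimodal densities with finite variance. Further, for certain known densities depending on $n$, least squares is asymptotically the best polynomial time estimator of the regression parameter, although exhaustive search beats it by any given power of $n$.

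**Keywords** Adaptive estimation; Learning with errors; Many regressors; Residual empirical process; Unimodality.

## 1 Introduction

We study what can be learned about the innovations of a linear regression when there are many regressors and computing time is limited. Berenguer-Rico, Johansen & Nielsen (2019), BJN19 henceforth, expand marked and weighted empirical processes of residuals for a fixed number of regressors. Their conditions on the shape of the density are a Lipschitz property and weakly unimodal bounds, and one of their aims is to cover more irregular distributions. We determine how far smoothness can be relaxed when the number of regressors grows like a power of the sample size. The lower bounds rest on a standard assumption from cryptography and apply to every polynomial time procedure.

### 1.1 The setup

Consider the model
$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
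where $d=\dim x$ and the innovations have distribution function $\mathsf F$ and density $\mathsf f$. An estimator $\hat\beta$ gives residuals $\varepsilon_i-x_i'(\hat\beta-\beta)$. For least squares with stationary regressors, the second term is typically of order $(d/n)^{1/2}$. The residuals therefore show a version of $\mathsf F$ that is blurred at this scale. Smoothness conditions ensure that the blurring does little harm.

One may hope to avoid such conditions. An irregular density carries much information about $\beta$, so a better estimator could reduce the blurring in just those cases where it matters. With unlimited computing time this works. The question is whether it can be made to work in polynomial time, for instance by iterating outlier removal or by estimating the score.

### 1.2 Limits to polynomial time procedures

The main result, Theorem 4.1, gives a negative answer under the learning with errors assumption. In the simplest case, the regressors are independent normal and $\varphi$ is the standard normal density. Then no polynomial time test can distinguish the innovation densities
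$$\varphi(c)\qquad\text{and}\qquad\varphi(c)\{1+A\sin(\omega c)\}\tag{1.1}$$
when $0\le A\le1$ and $\omega$ is polynomially bounded and exceeds $(n/d)^{1/2}$ by an arbitrarily small power of $n$. For fixed $A>0$ and $1\le\omega\le(n/d)^{1/2}$, least squares residuals do distinguish them.

For independent normal regressors we obtain the following rates for estimating $\mathsf F$ in the supremum norm, omitting logarithms.

| Innovations | Computing time | Rate attained |
|---|---|---|
| $\alpha$-Hölder, $0\le\alpha\le1$, with $\varphi/2\le\mathsf f\le2\varphi$ | polynomial | $n^{-1/2}+(d/n)^{(1+\alpha)/2}$ |
| unimodal, bounded density, finite variance | polynomial | $n^{-1/2}+(d/n)^{3/4}$ |
| arbitrary | unlimited | $n^{-1/2}+(d/n)^{3/4}$ |

Under the learning with errors assumption, the first rate cannot be improved by any power of $n$ in polynomial time. For $\alpha<1/2$ the obstacle is thus computational. It is removed by unimodality, but not by weakly unimodal bounds.

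The lower bounds are proved by turning a cryptographic problem with an unknown secret into a regression sample. There are four steps.

First, the secret is hidden in $\beta$ as a small perturbation in a random direction. The random direction is the source of the factor $d^{1/2}$ in the threshold.

Second, the public part of the cryptographic problem is encoded in the regressors. This reveals $\omega x_i'\beta$ modulo $2\pi$, up to a small error.

Third, responses with independent innovations are generated without knowing $\beta$, by repeatedly splitting one noisy copy of $\beta$. The splitting is sequential, so the regressors may depend on past responses.

Fourth, rejection sampling imposes the oscillation on the density.

### 1.3 Applications and earlier work

The lower bounds cover the 1-step Huber-skip estimator, the Forward Search and split-half Impulse Indicator Saturation, when started from polynomial time estimators. They also cover any polynomial time diagnostic computed from these algorithms. Johansen & Nielsen (2016b) review the algorithms. Theorem 4.5 concerns adaptive estimation in the spirit of Bickel (1982). It shows that, with many regressors, the Fisher information can be out of computational reach even when the density is known.

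Residual empirical processes for smooth densities are analyzed by Koul & Ossiander (1994), Lee & Wei (1999), Johansen & Nielsen (2016a) and BJN19. Bücher et al. (2014) allow jumps in the density by weakening the mode of convergence. Portnoy (1986), Mammen (1996) and Chen & Lockhart (2001) let the dimension grow. These papers do not address computing time.

The closest computational work is by Diakonikolas et al. (2025) and Compton & Schramm (2026). They consider recovery of $\beta$ when the innovations have an atom, and prove lower bounds for the restricted class of statistical query algorithms. We are not aware of earlier computational lower bounds for estimating the innovation distribution.

Several ingredients are borrowed. Learning with errors is due to Regev (2009). It was brought to problems with normal covariates by Bruna et al. (2021) and Song et al. (2021), and the former use rejection sampling. Our second step follows Gupte et al. (2022). Gaussian side information about a secret is studied by Kim et al. (2023), and the splitting of a normal observation is familiar from selective inference, see Rasines & Young (2023). The upper bounds use two ideas that appear in Compton & Schramm (2026): comparing residual counts across half-spaces of regressors, and updating an estimator by residual statistics at several scales.

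### 1.4 Outline

Section 2 presents the model. Section 3 states the computational assumption and the splitting technique. Section 4 contains the main theorem, followed by results for the distribution function, for unimodal densities and for the regression parameter. Section 5 concludes. The longer proofs are in the Appendix.

## 2 The model and the empirical distribution function

The observations satisfy
$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
with independent and identically distributed innovations. We write $\mathsf P_{\mathsf f}$ for probabilities when their density is $\mathsf f$. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ is the spectral norm of a matrix or the supremum norm of a function. The integer part of $x$ is $\mathrm{int}(x)$, and $Z$ denotes a standard normal variable.

**Definition 2.1.** *A procedure is **polynomial** if it is a randomized algorithm whose running time is bounded by a polynomial in $n$. It may read binary digits of the data and of constants that depend on $n$.*

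The constants may describe the hypotheses under test. They do not involve $\beta$, which is drawn at random.

**Assumption 2.1.** *Suppose $n^{\nu_0}\le d\le n$ for some $\nu_0>0$. Suppose, for a polynomially bounded sequence $\Lambda\ge n$ and a sequence $\lambda$ with $1/\Lambda\le\lambda\le1$, that*

*(i) parameter: $\beta$ is $\mathsf N(0,\lambda I_d)$;*

*(ii) regressors: $x_i=\mu_i+g_i$, where $\mu_i$ is computed by a polynomial procedure from $(x_j,y_j)_{j<i}$, each $g_i$ is $\mathsf N(0,I_d)$, and $\beta,g_1,\dots,g_n,\varepsilon_1,\dots,\varepsilon_n$ are independent;*

*(iii) size: $\mathsf P(\|\sum_{i=1}^nx_ix_i'\|>\Lambda)\to0$.*

A lower bound for random $\beta$ implies a lower bound for the least favourable $\beta$. The upper bounds are derived in the following special case, where $\Lambda=5n$ can be used by (A.1). Their proofs apply to each fixed $\beta$.

**Assumption 2.2.** *Assumption 2.1(i, ii) holds with $\mu_i=0$ and $\lambda=1$, and $n^{\nu_0}\le d\le n^{1-\nu_0}$ for some $\nu_0>0$.*

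**Example 2.1.** Let $x_i=\Pi x_{i-1}+g_i$ with $x_0=0$. Let $X,G$ have rows $x_i',g_i'$, so that $\|X\|\le\|G\|\sum_{j=0}^{n-1}\|\Pi\|^j$. If $\sup_n\|\Pi\|<1$, Assumption 2.1 holds with $\Lambda=\mathrm O(n)$. For random walks it holds with $\Lambda=5n^3$. An intercept, trends and lags of $y_i$ can be added to (2.1). The lower bounds then hold even if the additional coefficients are known, since these terms can be subtracted.

For the upper bounds, an estimator $\hat\beta$ is computed from the first $n_1=\mathrm{int}(n/2)$ observations. The split-half empirical distribution function of the residuals is
$$\hat{\mathsf F}(c)=\frac1{n-n_1}\sum_{i>n_1}1_{(y_i-x_i'\hat\beta\le c)}.\tag{2.2}$$
Let $\tau=|\hat\beta-\beta|$. Under Assumption 2.2, and given $\beta$ and the first half, these residuals are independent with distribution function $\mathsf F_\tau(c)=\mathsf E\,\mathsf F(c+\tau Z)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives, uniformly in $\mathsf F$,
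$$\|\hat{\mathsf F}-\mathsf F\|\le\|\mathsf F_\tau-\mathsf F\|+\mathrm O_{\mathsf P}(n^{-1/2}).\tag{2.3}$$

## 3 Techniques for computational lower bounds

Let $k,q$ be integers and let the secret $s$ be uniform on $\{-1,1\}^k$. Let the vectors $u_i$ be uniform on $\{0,\dots,q-1\}^k$ and let the integers $e_i$ have law $\chi$, all independently. A sequence of pairs $(u_i,z_i)$ is called **structured** if
$$z_i=u_i's+e_i\pmod q.$$
It is called **uniform** if the $z_i$ are instead uniform on $\{0,\dots,q-1\}$, independently of each other and of everything else.

**Assumption 3.1** (Learning with errors)**.** *For each $C>0$ there are polynomially bounded integers $q=q_k\ge k^C$ and laws $\chi=\chi_k$ on the integers in $[-k^2,k^2]$ with the following property. For every test that is polynomial in $k$, the acceptance probabilities for structured and uniform input differ by $\mathrm o(1)$ as $k\to\infty$.*

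**Remark 3.1.** This is the usual learning with errors assumption for polynomial moduli, in its version with binary secrets. Brakerski et al. (2013) and Micciancio (2018) derive the binary version from the version with uniform secrets. Regev (2009) shows that an efficient algorithm for the latter would give an efficient quantum algorithm that approximates the length of the shortest vector of every lattice within a polynomial factor. As Definition 2.1 allows constants, the assumption is used in its non-uniform form.

The next lemma extracts one regression observation from a noisy copy of $\beta$. It leaves an independent and slightly noisier copy, and it does not require knowledge of $\beta$.

**Lemma 3.1.** *Let $\Omega$ and $\Omega_+=\Omega-xx'/\sigma^2$ be positive definite, so that $\varpi=\sigma^2-x'\Omega^{-1}x>0$. Let $\xi\sim\mathsf N(\beta,\Omega^{-1})$ and $\zeta\sim\mathsf N(0,\varpi)$ be independent. Then*
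$$w=x'\xi+\zeta,\qquad\xi_+=\xi-\Omega^{-1}x\zeta/\varpi$$
*are independent, with laws $\mathsf N(x'\beta,\sigma^2)$ and $\mathsf N(\beta,\Omega_+^{-1})$.*

*Proof.* The pair is jointly normal with the stated means. The covariance is $\Omega^{-1}x-\Omega^{-1}x=0$ and the variance of $w$ is $\sigma^2$. The variance of $\xi_+$ is $\Omega^{-1}+\Omega^{-1}xx'\Omega^{-1}/\varpi$, which equals $\Omega_+^{-1}$ by the Sherman–Morrison formula. □

## 4 Bounds for the analysis of residuals

### 4.1 Oscillations that cannot be detected

We compare a reference density with an oscillating version of it.

**Assumption 4.1.** *Suppose*

*(i) reference density: $\mathsf f_0$ is the density of $\sigma Z+W$, where $\sigma>0$ and $W$ is independent of $Z$ with $\mathsf E|W|<\infty$. Neither $\sigma$ nor the law of $W$ depends on $n$;*

*(ii) oscillation: for sequences $0\le A\le1$ and $\omega$,*
$$\mathsf f(c)=\frac{\mathsf f_0(c)\{1+A\sin(\omega c)\}}{\int\mathsf f_0(t)\{1+A\sin(\omega t)\}dt};\tag{4.1}$$

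*(iii) frequency: $\omega$ is polynomially bounded and $\omega\ge n^\eta(\Lambda/d)^{1/2}$ for some $\eta>0$.*

Part (i) includes the normal density and normal densities contaminated by random shifts. Define $r_n=n^{2\eta/3}/\omega$, which is $\mathrm o\{(d/\Lambda)^{1/2}\}$.

Fix a polynomial rule that inspects $x_1,\dots,x_i$. It stops if $\|\sum_{j\le i}x_jx_j'\|>2\Lambda$ and continues if this norm is at most $\Lambda$. The **stopped sample** is the full sample if the rule never stops, and a failure symbol otherwise. The following lemma does not use Assumption 3.1.

**Lemma 4.1.** *Suppose Assumption 4.1 holds and Assumption 2.1 holds under $\mathsf P_{\mathsf f_0}$. Let $k=\mathrm{int}\{n^{\min(\eta,\nu_0)}\}$, let $q\ge3k^2n^2$ be polynomially bounded and let $|e_i|\le k^2$. Then there is a polynomial procedure mapping $(u_i,z_i)_{i\le n}$ to a vector $\tilde\beta$ and a stopped sample, and there is a random vector $\beta$, so that*

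*(a) $|\tilde\beta-\beta|$ is non-random and $\mathrm o(r_n)$;*

*(b) for structured input, the joint law of $\beta$ and the stopped sample is within $\mathrm o(1)$ in total variation of their law under $\mathsf P_{\mathsf f}$;*

*(c) for uniform input, the same holds with $\mathsf P_{\mathsf f_0}$ in place of $\mathsf P_{\mathsf f}$.*

**Theorem 4.1.** *Suppose Assumptions 3.1, 4.1 hold and Assumption 2.1 holds under $\mathsf P_{\mathsf f_0}$. Then*

*(a) for every polynomial test $T$ with values in $\{0,1\}$,*
$$\mathsf P_{\mathsf f}(T=1)-\mathsf P_{\mathsf f_0}(T=1)\to0;$$

*(b) for every polynomial estimator $\hat\beta$ and every sequence $0\le t_n\le1$,*
$$\mathsf P_{\mathsf f}(|\hat\beta-\beta|\le t_n)\le\mathsf P_{\mathsf f_0}(|\hat\beta-\beta|\le t_n+r_n)+\mathrm o(1).$$

*Proof.* Since $n$ is polynomial in $k$, Assumption 3.1 supplies $q,\chi$ as required in Lemma 4.1. Any polynomial test of the output in that lemma has asymptotically equal acceptance probabilities for the two inputs. Otherwise, a subsequence of $n$ with distinct values of $k$ would contradict Assumption 3.1.

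Apply this first to the test for the failure symbol. Failure has vanishing probability under $\mathsf P_{\mathsf f_0}$, hence for uniform input, hence for structured input, and hence under $\mathsf P_{\mathsf f}$. Stopping can therefore be ignored, and (a) follows.

For (b), use the test that accepts if $|\hat\beta-\tilde\beta|\le t_n+r_n/2$, evaluated with error $\mathrm o(r_n)$. By Lemma 4.1(a), for large $n$ it accepts if $|\hat\beta-\beta|\le t_n$ and rejects if $|\hat\beta-\beta|>t_n+r_n$. □

In particular, the power of a polynomial normality test against the alternative in (1.1) is asymptotically equal to its size.

**Remark 4.1.** Under Assumption 2.2, the frequency threshold is sharp up to the factor $n^\eta$. Let $\mathsf f_0=\varphi$. For a fixed vector $b$,
$$\mathsf E_{\mathsf f}\sin\{\omega(\varepsilon_i-x_i'b)\}=\tfrac12A(1-e^{-2\omega^2})e^{-\omega^2|b|^2/2}.\tag{4.2}$$
Let $A>0$ be fixed and $1\le\omega\le(n/d)^{1/2}$. Split-half least squares has $\omega\tau=\mathrm O_{\mathsf P}(1)$, so the test that rejects when $\int\sin(\omega c)\,d\hat{\mathsf F}(c)>n^{-1/4}$ is consistent.

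### 4.2 Estimation of the distribution function

**Definition 4.1.** *For $0\le\alpha\le1$, let $\mathcal W_\alpha$ be the set of densities satisfying*
$$\varphi/2\le\mathsf f\le2\varphi,\qquad|\mathsf f(c)-\mathsf f(c^\dagger)|\le|c-c^\dagger|^\alpha\quad\text{for }c\ne c^\dagger.$$

These densities have all moments, and they have weakly unimodal bounds in the sense of BJN19, Definition 4.1. For $\alpha=0$ the second condition follows from the first. The set $\mathcal W_\alpha$ is closed in $L^1$, so it is a complete metric space.

The lower bound holds already for the single number $\mathsf F(0)$.

**Theorem 4.2.** *Suppose Assumption 3.1 holds. Suppose Assumption 2.1 holds for each $\mathsf f\in\mathcal W_\alpha$, with a common specification of $\lambda,\mu_i$ and a common $\Lambda=\mathrm O(n)$. Let $T$ be a polynomial estimator, let $\eta>0$ and define*
$$p_n(\mathsf f)=\mathsf P_{\mathsf f}\{|T-\mathsf F(0)|\le n^{-\eta}(d/n)^{(1+\alpha)/2}\}.$$
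*Then*

*(a) $\inf_{\mathsf f\in\mathcal W_\alpha}p_n(\mathsf f)\to0$;*

*(b) $\liminf_{n\to\infty}p_n(\mathsf f)=0$ for all $\mathsf f\in\mathcal W_\alpha$ outside a countable union of nowhere dense sets.*

By Baire's theorem, part (b) applies to a dense set of densities. The failure is therefore not confined to densities that change with $n$.

The first part of the next theorem matches the lower bound. The second part is a benchmark for unlimited computing time. To define its estimator, let $\mathsf P_n$ be the empirical measure of $(x_i,y_i)_{i\le n_1}$. Let $\mathcal C$ consist of the intersections of two open or closed half-spaces of $\mathbb R^{d+1}$. The reflection $S_\gamma(x,y)=(-x,y-2x'\gamma)$ changes the sign of the regressor and preserves the residual $y-x'\gamma$. The **reflection estimator** minimizes, over $\gamma\in\mathbb R^d$,
$$M(\gamma)=\sup_{D\in\mathcal C}|\mathsf P_n(D)^{1/2}-\mathsf P_n(S_\gamma D)^{1/2}|.\tag{4.3}$$
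A minimizer exists because $M$ takes finitely many values.

**Theorem 4.3.** *Suppose Assumption 2.2 holds.*

*(a) For the least squares estimator, uniformly in $\mathsf f\in\mathcal W_\alpha$,*
$$\|\hat{\mathsf F}-\mathsf F\|=\mathrm O_{\mathsf P}\{n^{-1/2}+(d/n)^{(1+\alpha)/2}\}.$$

*(b) For the reflection estimator, uniformly over all distribution functions $\mathsf F$,*
$$\|\hat{\mathsf F}-\mathsf F\|=\mathrm O_{\mathsf P}\{n^{-1/2}+(d\log n/n)^{3/4}\}.$$

An estimator of $\mathsf F$ is called polynomial if it can be evaluated at any given rational point by a polynomial procedure.

**Corollary 4.1.** *Suppose Assumptions 2.2, 3.1 hold with $d=\mathrm{int}(n^\nu)$ and $0<\nu<1$. A polynomial estimator of $\mathsf F$ that is $n^{1/2}$-consistent in the supremum norm at each $\mathsf f\in\mathcal W_\alpha$ exists if and only if*
$$\nu\le\alpha/(1+\alpha).$$
*Without a limit on computing time, there is an estimator that is $n^{1/2}$-consistent for all $\mathsf F$ whenever $\nu<1/3$.*

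*Proof.* The displayed condition is equivalent to $(d/n)^{(1+\alpha)/2}=\mathrm O(n^{-1/2})$. If it holds, use Theorem 4.3(a). If it fails, use Theorem 4.2(b) with a small $\eta$. The last statement follows from Theorem 4.3(b). □

Thus, in polynomial time, the Lipschitz condition permits $n^{1/2}$ regressors. Weakly unimodal bounds alone do not permit any positive power of $n$.

### 4.3 Unimodal densities

Unimodality excludes the oscillations in (4.1). It also makes the faster rate attainable in polynomial time, without continuity or symmetry. The estimator iterates 1-step M-estimators of the type in Bickel (1975). Each step uses the residuals in a narrow window where their density is steepest.

Let $\delta=(d/n)^{1/2}(\log n)^2$. Divide the first half of the sample into $\mathrm{int}(\log_2n)+2$ batches of equal size $n'$, discarding any remainder. Start with $h=\delta$, and let $\gamma$ be the least squares estimator from the first batch. Then repeat the following steps.

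1. If $h<1/n$, stop. Otherwise take a new batch. For each $c=j/n^2$ with integer $|j|\le n^3$, compute the batch averages
$$V(c)=\frac1{n'}\sum_ix_i\,\varphi\Big(\frac{y_i-x_i'\gamma-c}h\Big),\qquad B(c)=\frac1{n'}\sum_i\dot\varphi\Big(\frac{y_i-x_i'\gamma-c}h\Big),$$
where a dot denotes the derivative.
2. Choose $c$ to maximize $|B(c)|$. If $|B(c)|<2\delta^{3/2}$, stop.
3. Replace $\gamma$ by $\gamma+hV(c)/B(c)$, and then replace $h$ by $h/2$.

The final $\gamma$ is the **iterated window estimator**. The procedure is polynomial.

**Theorem 4.4.** *Suppose Assumption 2.2 holds and let $K>0$. For the iterated window estimator, uniformly over unimodal densities with $\mathsf f\le K$ and $\mathsf E\varepsilon_i^2\le K$,*
$$\|\hat{\mathsf F}-\mathsf F\|=\mathrm O_{\mathsf P}\{n^{-1/2}+(d/n)^{3/4}(\log n)^4\}.$$

**Example 4.1.** For the uniform density on $[0,1]$ and for the standard exponential density, $\{\mathsf F_\tau(0)-\mathsf F(0)\}/\tau\to(2\pi)^{-1/2}$ as $\tau\to0$. Split-half least squares residuals then have an error of exact order $(d/n)^{1/2}$. The iterated window estimator gives $n^{1/2}$-consistency for $d=\mathrm{int}(n^\nu)$ with any $0<\nu<1/3$.

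### 4.4 Estimation of the regression parameter

The Gauss–Markov theorem singles out least squares among linear unbiased estimators. For the following densities, least squares is asymptotically optimal among all polynomial estimators, including the constant.

**Theorem 4.5.** *Suppose Assumption 2.2 holds. Let $\mathsf f(c)=\varphi(c)\{1+\frac12\sin(n^pc)\}$ be known, where $p\ge1$ is fixed. Then*

*(a) the full sample least squares estimator satisfies $n|\hat\beta-\beta|^2/d\to1$ in probability;*

*(b) under Assumption 3.1, every polynomial estimator satisfies, for all $0<\epsilon<1$,*
$$\mathsf P_{\mathsf f}(n|\hat\beta-\beta|^2/d\le1-\epsilon)\to0;$$

*(c) an estimator based on exhaustive search satisfies $\mathsf P_{\mathsf f}(|\hat\beta-\beta|\le n^{-p})\to1$.*

## 5 Concluding remarks

Theorem 4.1 identifies features of the innovation density that no polynomial procedure can detect. For independent normal regressors, the limit coincides with the resolution of least squares residuals, up to an arbitrarily small power of $n$. This gives a computational justification for smoothness assumptions in residual analysis with many regressors. It also separates unimodality from weakly unimodal bounds.

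The lower bounds are conditional on Assumption 3.1. They say nothing about a fixed number of regressors, and they exclude explosive regressors because $\Lambda$ must be polynomially bounded. The upper bounds are proved only for independent normal regressors. A gap between polynomial and unlimited computing time for estimating $\mathsf F$ is established only for $\alpha<1/2$. The conjecture of Compton & Schramm (2026) concerns normal innovations with an added atom and is not settled here.

## A Auxiliary results

The constant $C$ may change from line to line.

### A.1 Inequalities

The singular values of an $n\times d$ standard normal matrix with $d\le n$ lie in
$$[n^{1/2}-d^{1/2}-t,\ n^{1/2}+d^{1/2}+t]\tag{A.1}$$
with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

Let $Y_i$ be independent and identically distributed with $\mathsf E|Y_i|^j\le vj!/2$ for all integers $j\ge2$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that
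$$\mathsf P\Big\{\Big|n^{-1}\sum_{i=1}^nY_i-\mathsf EY_1\Big|>(2vt/n)^{1/2}+t/n\Big\}\le2e^{-t}.\tag{A.2}$$

The class $\mathcal C$ picks out at most $n^{Cd}$ subsets of any $n$ points. Let $\mathsf P$ be the common law of the independent observations in $\mathsf P_n$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability at least $1-1/n$,
$$\sup_{D\in\mathcal C}|\mathsf P_n(D)^{1/2}-\mathsf P(D)^{1/2}|\le C(d\log n/n)^{1/2}.\tag{A.3}$$

### A.2 Two normal approximations

**Lemma A.1.** *Let $\Delta=(\log n)^{-1/2}$ and $t\in\mathbb R$, and let $U$ be uniform on $[0,1)$. Given $U$, draw $G$ from the progression $t+\Delta(U+\mathbb Z)$ with probabilities proportional to $\varphi$. Then the law of $G$ is within $Cn^{-19}$ of $\mathsf N(0,1)$ in total variation.*

*Proof.* The density of $G$ is $\varphi(g)/\{\Delta\sum_{j\in\mathbb Z}\varphi(g+j\Delta)\}$. By Poisson summation, the denominator is $\sum_{j\in\mathbb Z}e^{-2\pi^2j^2/\Delta^2}\cos(2\pi jg/\Delta)=1+\mathrm O(n^{-2\pi^2})$, uniformly in $g$. □

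**Lemma A.2.** *Let $b$ be uniform on the sphere of radius $r$ in $\mathbb R^d$ and independent of $v\sim\mathsf N(0,\varsigma I_d)$. Then the law of $b+v$ is within $r/(\varsigma d)^{1/2}$ of $\mathsf N\{0,(\varsigma+r^2/d)I_d\}$ in total variation.*

*Proof.* Write $b=rG/|G|$ with $G\sim\mathsf N(0,I_d)$, and let $b^*=rG/d^{1/2}$. Then $b^*+v$ has the stated normal law, and
$$\mathsf E|b-b^*|\le r\,\mathsf E\big||G|^2/d-1\big|\le r(2/d)^{1/2}.$$
Given $G$, the laws of $b+v$ and $b^*+v$ are within $|b-b^*|/(2\pi\varsigma)^{1/2}$ in total variation. Take expectations. □

### A.3 Smoothing of unimodal densities

Let $\mathsf f_\varsigma(c)=\mathsf E\,\mathsf f(c+\varsigma Z)$. For a unimodal density, the error caused by smoothing can be bounded in terms of the smoothed density.

**Lemma A.3.** *Let $\mathsf f\le K$ be unimodal, let $0\le\tau\le\varsigma$ with $\varsigma>0$, and let $L=\|\dot{\mathsf f}_\varsigma\|$. Then, for all $R\ge1$,*
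$$\|\mathsf F_\tau-\mathsf F\|\le6R\varsigma^2L+3\varsigma Ke^{-R^2/2}.$$

*Proof.* If $t$ is to the right of the mode, then $\mathsf f\le\mathsf f(t)$ on $[t,\infty)$, so that $\mathsf f_\varsigma(t+R\varsigma)\le\mathsf f(t)+Ke^{-R^2/2}$. To the left of the mode, use $t-R\varsigma$ instead. In both cases, for every $c$,
$$\mathsf f(t)\ge\mathsf f_\varsigma(c)-L(|t-c|+R\varsigma)-Ke^{-R^2/2}.$$
This bounds the negative part of $Y=\mathsf f(c+\varsigma Z)-\mathsf f_\varsigma(c)$. Since $\mathsf EY=0$, we get $\mathsf E|Y|\le4RL\varsigma+2Ke^{-R^2/2}$. Next,
$$\mathsf F_\tau(c)-\mathsf F(c)=\int\mathrm{sign}(t)\,\mathsf P(\tau Z>|t|)\{\mathsf f(c+t)-\mathsf f_\varsigma(c)\}dt,$$
where the constant $\mathsf f_\varsigma(c)$ can be subtracted because the kernel is odd. As $\mathsf P(\tau Z>|t|)\le(\pi/2)^{1/2}\varphi(t/\varsigma)$, the integral is at most $(\pi/2)^{1/2}\varsigma\,\mathsf E|Y|$ in absolute value. □

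## B Proofs of the main results

*Proof of Lemma 4.1.* The procedure is constructed in items 1–3. In items 4–7 it is changed in steps, each costing $\mathrm o(1)$ in total variation, until it generates the required law. Real arithmetic is used until item 8.

1\. *Constants.* Let
$$m=\mathrm{int}(3\log_2n),\quad\Delta=(\log n)^{-1/2},\quad\kappa=\frac{\sigma^2}{4m\Lambda},\quad\rho=\frac\lambda{\lambda+\kappa},\quad r=\frac{2\pi k^{1/2}}{\omega\Delta}.$$
Since $\lambda\ge1/\Lambda$, we have $\rho\to1$. Since $k\le n^\eta$ and $\omega^2\ge n^{2\eta}\Lambda/d$,
$$r=\mathrm o(r_n),\qquad r^2/(\kappa d)=\mathrm O\{n^{-\eta}(\log n)^2\}.\tag{B.1}$$

2\. *Continuous input.* Add independent uniform variables on $[0,1)$ to all coordinates of $(u_i,z_i)$ and divide by $q$. Call the result $(\bar u_i,\bar z_i)$. The $\bar u_i$ are independent, uniform on $[0,1)^k$ and independent of $s$. For structured input, $\bar z_i-\bar u_i's$ is within $(k^2+k+1)/q\le n^{-2}$ of an integer. For uniform input, the $\bar z_i$ are uniform on $[0,1)$ and independent of each other, of $s$ and of all $\bar u_j$.

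3\. *The procedure.* Draw, independently, a uniformly distributed $d\times k$ matrix $Q$ with orthonormal columns and
$$\xi_0\sim\mathsf N\{0,(\lambda+\kappa)I_d\},\qquad v\sim\mathsf N\{0,(\rho\kappa-r^2/d)I_d\}.$$
The last variance is positive for large $n$ by (B.1). Define
$$\tilde\beta=\rho\xi_0+v,\qquad\beta=\tilde\beta+\frac{2\pi}{\omega\Delta}Qs.$$
The procedure knows $\tilde\beta$ but not $\beta$. Since $|Qs|=k^{1/2}$, we have $|\beta-\tilde\beta|=r$, which gives (a).

Initialize the state $(\xi,\Omega)$ at $(\xi_0,\kappa^{-1}I_d)$. For $i=1,\dots,n$ carry out the following.

3.1. *The regressor.* Compute $\mu_i$ from the observations generated so far. Independently for $j\le k$, draw the $j$th coordinate of $Q'g_i$ from $-(Q'\mu_i)_j+\Delta(\bar u_{ij}+\mathbb Z)$, with probabilities proportional to $\varphi$. Let the component of $g_i$ orthogonal to the columns of $Q$ be standard normal. Put $x_i=\mu_i+g_i$, so that
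$$Q'x_i/\Delta-\bar u_i\in\mathbb Z^k.\tag{B.2}$$
Apply the stopping rule, and return the failure symbol if it stops.

3.2. *The phase.* Put $\theta_i=\omega x_i'\tilde\beta+2\pi\bar z_i$ modulo $2\pi$.

3.3. *The candidates.* Apply the update in Lemma 3.1 to the state $m$ times with $x=x_i$. Add independent copies of $W$ to the $m$ values of $w$, and call the sums $w_{i1},\dots,w_{im}$. The updates are well defined because, as long as the rule has not stopped,
$$\Omega\ge\kappa^{-1}I_d-m\sigma^{-2}\sum_{j\le i}x_jx_j'\ge(2\kappa)^{-1}I_d.$$

3.4. *The response.* Accept $w_{ij}$ with probability $\{1+A\sin(\omega w_{ij}-\theta_i)\}/2$. Let $y_i$ be the first accepted candidate, or zero if there is none.

4\. *Replacing the phases.* Since $s$ has integer coordinates, (B.2) gives
$$\omega x_i'\beta=\omega x_i'\tilde\beta+2\pi(Q'x_i/\Delta)'s\equiv\omega x_i'\tilde\beta+2\pi\bar u_i's\pmod{2\pi}.$$
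For structured input, $\theta_i$ is therefore within $2\pi n^{-2}$ of $\omega x_i'\beta$ modulo $2\pi$. Replace it by $\omega x_i'\beta$. Each acceptance probability changes by at most $\pi n^{-2}$. Using the same uniform variables for the decisions, the output changes with probability at most $\pi m/n$.

For uniform input, $\theta_i$ is already uniform and independent of $s$ and of everything generated before it. In both cases $\bar u_i$ now enters only in item 3.1.

5\. *Replacing the regressors.* Given $s,Q,\xi_0,v,\mu_i$ and the earlier rounds, $\bar u_i$ is uniform. By Lemma A.1, we can replace each $g_i$ by an independent $\mathsf N(0,I_d)$ vector, at a total cost of $Cnk\,n^{-19}$. After this change, $s,Q,v$ affect the sample only through $\beta$.

6\. *Replacing the parameter.* The vector $\beta-\tilde\beta$ is uniform on the sphere of radius $r$ and independent of $(\xi_0,v)$. By Lemma A.2 and (B.1), we may take $\beta-\rho\xi_0$ to be $\mathsf N(0,\rho\kappa I_d)$ and independent of $\xi_0$, at a cost of $\mathrm o(1)$.

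The pair $(\beta,\xi_0)$ is then jointly normal. The variance of $\beta$ is $\{\rho^2(\lambda+\kappa)+\rho\kappa\}I_d=\lambda I_d$, and its covariance with $\xi_0$ is $\lambda I_d$. Hence
$$\beta\sim\mathsf N(0,\lambda I_d),\qquad\xi_0\mid\beta\sim\mathsf N(\beta,\kappa I_d).\tag{B.3}$$

7\. *The innovations.* Let the history consist of $\beta$ and all regressors, phases, candidates and acceptance decisions so far, together with the random numbers used for the $\mu_i$. The matrix $\Omega$ is a function of the history.

We claim that $\xi$ is always $\mathsf N(\beta,\Omega^{-1})$ given the history. This holds initially by (B.3). Regressors, phases and decisions are now generated from the history and independent random numbers, so they preserve the claim. The generation of a candidate preserves it by Lemma 3.1. That lemma also shows that $w_{ij}-x_i'\beta$ has density $\mathsf f_0$ given the preceding history.

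Let $\vartheta_i=\omega x_i'\beta-\theta_i$. The Fourier transform of $\mathsf f_0$ at $\omega$ is bounded by $e^{-\sigma^2\omega^2/2}$, where $\omega\ge n^\eta$. Each candidate is thus accepted with conditional probability $1/2+\mathrm O(e^{-\sigma^2\omega^2/2})$. For large $n$, all $m$ candidates are rejected with probability at most $n^{-2}$. Given that one is accepted, $y_i-x_i'\beta$ has conditional density proportional to
$$\mathsf f_0(c)\{1+A\sin(\omega c+\vartheta_i)\}.$$
For structured input, $\vartheta_i=0$ and this density is $\mathsf f$. For uniform input, $\vartheta_i$ is uniform modulo $2\pi$ given the earlier history. Averaging over it gives $\mathsf f_0$ up to $\mathrm O(e^{-\sigma^2\omega^2/2})$ in total variation. Summing these errors over $i$ proves (b) and (c).

8\. *Finite precision.* Truncate $W$ at $\pm n^3$ and round it to a multiple of $n^{-3}$. This changes the law of $\sigma Z+W$ by $\mathrm O(n^{-3})$ in total variation. The resulting polynomially many probabilities are stored as constants. The progressions in item 3.1 can be truncated at $\pm n$ at an exponentially small cost.

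The procedure then uses polynomially many arithmetic operations, elementary functions and normal or uniform draws. The matrices $\Omega$ have condition number at most 2, and $\varpi\ge\sigma^2/2$. With probability tending to one, rounding errors are magnified by at most $2^{n^C}$.

The only discontinuous operations are comparisons with independent uniform variables and the reading of digits of $x_i,y_i$. The coordinates of $x_i,y_i$ have bounded densities under both target laws. Hence polynomially many guard digits reproduce all decisions, and all digits read by a given polynomial procedure, with probability $1-\mathrm o(1)$. □

*Proof of Theorem 4.2.* Write $t_n=n^{-\eta}(d/n)^{(1+\alpha)/2}$.

1\. *A dense set of reference densities.* Call $\mathsf f_0$ regular if it satisfies Assumption 4.1(i) and, for some $\epsilon>0$, it lies between $(1/2+\epsilon)\varphi$ and $(2-\epsilon)\varphi$ and has Hölder constant at most $1-\epsilon$.

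Regular densities are dense in $\mathcal W_\alpha$. Indeed, the Hölder constant of $\varphi$ is below $1/2$, so mixing any $\mathsf f\in\mathcal W_\alpha$ with a small proportion of $\varphi$ creates slack in all three constraints. Next, replace a variable $\varepsilon$ with the mixed density by $(1-\sigma^2)^{1/2}\varepsilon+\sigma Z$. On densities, this is a positive linear map that fixes $\varphi$, so it preserves the two bounds. It multiplies the Hölder constant by at most $(1-\sigma^2)^{-1}$, and its effect in $L^1$ vanishes as $\sigma\to0$.

2\. *Local alternatives.* Fix a regular $\mathsf f_0$ and an integer $J$. For $1\le j\le J$, let $\mathsf f^{(j)}$ be given by (4.1) with
$$\omega=n^{\eta/4}(\Lambda/d)^{1/2},\qquad A=A_j=jn^{-\eta/4}\omega^{-\alpha}.$$
The Hölder constant of $A_j\mathsf f_0(c)\sin(\omega c)$ is $\mathrm O(A_j\omega^\alpha)=\mathrm o(1)$, and $A_j\to0$. Thus $\mathsf f^{(j)}\in\mathcal W_\alpha$ for large $n$, and $\mathsf f^{(j)}\to\mathsf f_0$ in $L^1$.

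3\. *Separation.* Integration by parts and the Riemann–Lebesgue lemma give
$$\int_{-\infty}^0\mathsf f_0(c)\sin(\omega c)dc=-\omega^{-1}\{\mathsf f_0(0)+\mathrm o(1)\}.$$
The denominator in (4.1) is $1+\mathrm O(A_je^{-\sigma^2\omega^2/2})$, and $\mathsf f_0(0)>0$. Since $\Lambda=\mathrm O(n)$, the values $\mathsf F^{(j)}(0)$ are separated by at least a constant multiple of $n^{-3\eta/4}(d/n)^{(1+\alpha)/2}=n^{\eta/4}t_n$.

4\. *Part (a).* For large $n$, choose disjoint intervals $I_j$ containing $[\mathsf F^{(j)}(0)-t_n,\mathsf F^{(j)}(0)+t_n]$, with endpoints having polynomially many digits. Apply Theorem 4.1(a), with $\eta/4$ in place of $\eta$, to the tests $1_{(T\in I_j)}$. This gives
$$\sum_{j=1}^Jp_n(\mathsf f^{(j)})\le\sum_{j=1}^J\mathsf P_{\mathsf f_0}(T\in I_j)+\mathrm o(1)\le1+\mathrm o(1).\tag{B.4}$$
Hence $\min_jp_n(\mathsf f^{(j)})\le1/J+\mathrm o(1)$. As $J$ is arbitrary, (a) follows.

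5\. *Part (b).* Let $E_{N,J}$ be the set of $\mathsf f\in\mathcal W_\alpha$ with $p_n(\mathsf f)\ge2/J$ for all $n\ge N$. For fixed $n$, convergence of densities in $L^1$ implies convergence of $\mathsf F(0)$, and convergence of the law of the sample in total variation. Hence $p_n$ is upper semicontinuous and $E_{N,J}$ is closed.

If $E_{N,J}$ had interior points, its interior would contain a regular $\mathsf f_0$. It would then contain all the $\mathsf f^{(j)}$ for large $n$, contradicting (B.4). So each $E_{N,J}$ is nowhere dense. Outside their union, $\liminf_np_n(\mathsf f)=0$. □

*Proof of Theorem 4.3.* Condition on $\beta$. By (2.3), it suffices to bound $\|\mathsf F_\tau-\mathsf F\|$.

1\. *Least squares.* We have $\mathsf E|\sum_{i\le n_1}x_i\varepsilon_i|^2=n_1d\,\mathsf E\varepsilon_1^2$. With (A.1), this gives $\tau=\mathrm O_{\mathsf P}\{(d/n)^{1/2}\}$. Since $\mathsf EZ=0$,
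$$|\mathsf F_\tau(c)-\mathsf F(c)|=\Big|\mathsf E\int_0^{\tau Z}\{\mathsf f(c+t)-\mathsf f(c)\}dt\Big|\le\tau^{1+\alpha}.$$
This proves (a).

2\. *Approximate symmetry.* Let $\delta_*=(d\log n/n)^{1/2}$ and work on the event (A.3). The law $\mathsf P$ of $(x,y)$ is invariant under $S_\beta$, and every $S_\gamma$ maps $\mathcal C$ onto itself. Hence $M(\hat\beta)\le M(\beta)\le C\delta_*$. Using (A.3) again, with $S=S_{\hat\beta}$, we get for all $D\in\mathcal C$
$$|\mathsf P(D)-\mathsf P(SD)|\le C\delta_*\{\mathsf P(D)+\mathsf P(SD)\}^{1/2}.\tag{B.5}$$
We may suppose $\tau>0$. Treat $\hat\beta$ as fixed, and write $t=x'(\hat\beta-\beta)$ and $e=y-x'\hat\beta=\varepsilon-t$. Under $\mathsf P$, the variable $t$ is $\mathsf N(0,\tau^2)$ and independent of $\varepsilon$. The reflection $S$ maps $(t,e)$ to $(-t,e)$.

3\. *Short intervals have small probability.* For $D=\{t>0,\,e\le c\}$,
$$\mathsf P(D)-\mathsf P(SD)=\tfrac12\mathsf E\{\mathsf F(c+\tau|Z|)-\mathsf F(c-\tau|Z|)\}.$$
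Restricting the expectation to $|Z|\ge1$ and using (B.5) gives $\mathsf F(c+\tau)-\mathsf F(c-\tau)\le C\delta_*$ for all $c$.

4\. *Smoothing at scale $2\tau$.* For $D=\{e+t\le c<e-t\}$,
$$\mathsf P(D)-\mathsf P(SD)=\mathsf F(c)-\mathsf F_{2\tau}(c),\qquad\mathsf P(D)+\mathsf P(SD)=\mathsf E|\mathsf F(c+2\tau Z)-\mathsf F(c)|.$$
By item 3, the sum is at most $C\delta_*\mathsf E(1+|Z|)$. Thus (B.5) gives $\|\mathsf F-\mathsf F_{2\tau}\|\le C\delta_*^{3/2}$.

5\. *Smoothing at scale $\tau$.* We have $1-e^{-w^2/2}=H(w)(1-e^{-2w^2})$, where
$$H(w)=(1+e^{-w^2/2}+e^{-w^2}+e^{-3w^2/2})^{-1}.$$
Since $H-1$ is a Schwartz function, $H$ is the Fourier transform of a finite signed measure. Hence $\mathsf F-\mathsf F_\tau$ is the convolution of $\mathsf F-\mathsf F_{2\tau}$ with this measure rescaled by $\tau$. Rescaling preserves total variation, so $\|\mathsf F-\mathsf F_\tau\|\le C\delta_*^{3/2}$. This proves (b). □

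*Proof of Theorem 4.4.* Condition on $\beta$ and write $b=\gamma-\beta$. Note that $n'$ is of order $n/\log n$ and that $n^{-1/2}\le\delta\to0$. Hence the batches do not run out for large $n$. All bounds are uniform over the class of densities.

1\. *The start.* As in item 1 of the previous proof, the initial error is $\mathrm O_{\mathsf P}\{(d/n')^{1/2}\}=\mathrm o_{\mathsf P}(\delta)$. So $|b|\le h$ holds initially with probability tending to one.

2\. *Sampling errors.* Condition on the earlier batches. Given $x_i$, the residual has a density bounded by $K$. Therefore the summands of $B(c)$, and of each coordinate of $V(c)$, have $j$th absolute moments at most $Khj!/2\le K\delta j!/2$ for $j\ge2$.

Apply (A.2) with $t=6\log n$ and sum over coordinates, grid points and rounds. With probability tending to one, in all rounds and at all grid points,
$$|B(c)-\mathsf EB(c)|+|V(c)-\mathsf EV(c)|\le Cd^{1/2}\Big\{\frac{(K\delta)^{1/2}\log n}{n^{1/2}}+\frac{(\log n)^2}n\Big\}\le\delta^{3/2}.\tag{B.6}$$
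We work on this event and the event in item 1.

3\. *Each update preserves $|b|\le h$.* Gaussian integration by parts gives $h\,\mathsf EV(c)=-b\,\mathsf EB(c)$. The updated error is therefore
$$b+\frac{hV(c)}{B(c)}=\frac{b\{B(c)-\mathsf EB(c)\}+h\{V(c)-\mathsf EV(c)\}}{B(c)}.$$
An update is made only when $|B(c)|\ge2\delta^{3/2}$. If $|b|\le h$, then (B.6) bounds the updated error by $h/2$. By induction, $\tau\le h$ on termination.

4\. *Termination with $h<1/n$.* In this case $\|\mathsf F_\tau-\mathsf F\|\le K\tau\le K/n$.

5\. *Termination with $h\ge1/n$.* In this case $|\mathsf EB(c)|\le3\delta^{3/2}$ on the grid. The function $\mathsf EB$ has Lipschitz constant at most $1/h\le n$. For $|c|>n$ it is $\mathrm O(n^{-2})$ by Chebyshev's inequality. Hence $|\mathsf EB(c)|\le4\delta^{3/2}$ for all $c\in\mathbb R$ and large $n$.

Let $\varsigma^2=\tau^2+h^2\le2h^2$. Then $\mathsf EB(c)=-h^2\dot{\mathsf f}_\varsigma(c)$, so that $\varsigma^2\|\dot{\mathsf f}_\varsigma\|\le8\delta^{3/2}$. Lemma A.3 with $R=(2\log n)^{1/2}$ gives
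$$\|\mathsf F_\tau-\mathsf F\|\le C\delta^{3/2}(\log n)^{1/2}+CK/n.$$
Since $\delta^{3/2}=(d/n)^{3/4}(\log n)^3$, the result follows from (2.3). □

*Proof of Theorem 4.5.* Let $\omega=n^p$ and let $X$ have rows $x_i'$. By (A.1), all eigenvalues of $X'X/n$ tend to one in probability.

1\. *Part (a).* Given the innovations, $\sum_ix_i\varepsilon_i$ is $\mathsf N(0,I_d\sum_i\varepsilon_i^2)$. As the sine is odd, $\mathsf E\varepsilon_i^2=1$ and $\mathsf E\varepsilon_i^4=3$. Since $d\to\infty$, the law of large numbers gives (a).

2\. *Part (b).* Assumption 4.1 holds with $\mathsf f_0=\varphi$, $A=1/2$ and $\eta=1/4$, and then $r_n=\mathrm o\{(d/n)^{1/2}\}$. By Theorem 4.1(b), it suffices to show that
$$\mathsf P_\varphi(n|\hat\beta-\beta|^2/d\le1-\epsilon/2)\to0.$$
Under $\mathsf P_\varphi$, the conditional law of $\beta$ given the data is normal with variance $(X'X+I_d)^{-1}$. Among balls of a given radius, a normal law assigns the largest probability to the one centred at its mean (Anderson, 1955). The probability is therefore at most
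$$\mathsf P\{nG'(X'X+I_d)^{-1}G/d\le1-\epsilon/2\},$$
where $G\sim\mathsf N(0,I_d)$ is independent of $X$. This vanishes because the normalized quadratic form tends to one in probability.

3\. *Part (c).* Maximize $n^{-1}\sum_i\sin\{\omega(y_i-x_i'\gamma)\}$ over the points $\gamma\in\omega^{-1}d^{-1/2}\mathbb Z^d$ within distance one of the least squares estimator. Condition on $\beta$. With probability tending to one, all these points are within distance two of $\beta$, and one of them is within $1/(2\omega)$ of $\beta$.

At most $n^{Cd}$ lattice points are within distance two of $\beta$. By (A.2), the criterion differs from its mean by $\mathrm O_{\mathsf P}\{(d\log n/n)^{1/2}\}=\mathrm o_{\mathsf P}(1)$, uniformly over these points. By (4.2), the mean is at least $e^{-1/8}/4+\mathrm o(1)$ when $|\gamma-\beta|\le1/(2\omega)$, and at most $e^{-1/2}/4$ when $|\gamma-\beta|>1/\omega$. Hence the maximizer is within $1/\omega$ of $\beta$ with probability tending to one. □
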